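\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}
\newcommand{\lm}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Exact Disturbance Thresholds for Distributed Coordination of Passive Nonlinear Agents with Regulation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper determines which observation disturbances can be rejected when the scalar outputs of passive nonlinear agents must converge to the solution of a resource allocation problem. The costs are smooth and strongly convex, and the digraph is uniformly jointly strongly connected. No disturbance model is used: we assume only that the disturbances are bounded and average out at a rate $\rho(t)$. When each agent knows its steady-state input map, one controller can serve all passive agents if and only if $\int^\infty\rho^2\,dt<\infty$. When nothing is known about the dynamics beyond passivity at the optimum, the exact condition is $\int^\infty t\rho^2\,dt<\infty$. When the agents have storage functions that depend regularly on the equilibrium, it is $\rho\to0$. The sufficiency parts use explicit time-varying distributed controls. The necessity parts hold for all finite-dimensional, locally Lipschitz output feedback controllers, including centralized ones. In particular, zero-mean periodic disturbances are rejected without knowledge of their frequencies or of the agents' dynamics.

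\section{Introduction}

Many multi-agent systems, such as generators in a power grid or warehouses in a supply chain, have to share a resource at minimal total cost. Their desired steady state is known to no single agent. It must be computed over the network, often from imperfect measurements, while the physical processes are already running.

Tang and Yi \cite{TY} formulated this task for nonlinear agents that are passive at the optimal equilibrium. Their main theorem gives bounded trajectories and convergence of the outputs, and it needs no detectability or minimum-phase condition for this. It does require a fixed undirected graph, exact knowledge of each steady-state input map, and a gain that dominates the Lipschitz constant of that map. It also requires the observation disturbances to be finite sums of sinusoids with known frequencies. Switching graphs were left there as an open problem.

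Other works relax some of these requirements for different classes of agents. For agents without physical dynamics, resource allocation has been solved over time-varying digraphs (\cite{NOS,SLGC}) and with i.i.d.\ observation noise (\cite{YLH}). Linear agents with modeled input disturbances were treated in \cite{T19}, and uncertain first-order agents in \cite{ST}. For the related optimal consensus problem, input disturbances of unknown frequency were rejected in \cite{WHY}, and uncertain nonlinear agents with stable inverse dynamics were studied in \cite{TW,ZLWJ}.

These results do not extend directly to merely passive agents. Such an agent can store energy indefinitely, so a reference that converges to the optimum may still drive it to infinity. It is known that a vanishing perturbation can destabilize a given stable system (\cite{SK,TH}). The question here is different: which disturbances can be overcome by \emph{some} controller? We are not aware of an earlier answer. We measure a disturbance by the rate $\rho(t)$ at which it averages out. For costs as in \cite{TY} and uniformly jointly strongly connected digraphs, the contributions are the following three.

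(i) With the steady-state input maps known, as in \cite{TY}, the problem is solvable for the whole passive class if and only if $\int^\infty\rho^2\,dt<\infty$ (Theorem \ref{thm:known}).

(ii) Without these maps, it is solvable if and only if $\int^\infty t\rho^2\,dt<\infty$ (Theorem \ref{thm:free}). Sinusoids have $\rho=t^{-2}$. Thus the boundedness and convergence asserted in \cite[Theorem 1]{TY} are obtained without the frequencies, the steady-state maps or the gain condition, and over switching unbalanced digraphs.

(iii) If the agents are passive at every equilibrium, with storage functions that depend regularly on it, the problem is solvable without a model for any prescribed $\rho\to0$ (Theorem \ref{thm:regular}).

The necessity statements in (i) and (ii) concern finite-dimensional, locally Lipschitz output feedback. They show that neither condition can be weakened, even if the controller is centralized and only output convergence is required.

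Section \ref{sec:pre} collects the tools, and Section \ref{sec:form} states the problem. The three theorems are proved in Section \ref{sec:main} and applied in Section \ref{sec:app}. Section \ref{sec:con} concludes.

\textsl{Notations:} Time runs over $[1,\infty)$, which is also the range of integrals written without limits. $\|\cdot\|$ is the Euclidean norm, and $J$ is the rotation of $\R^2$ by $\pi/2$. The letter $C$ denotes constants that do not depend on time but may depend on the trajectory.

\section{Preliminaries}\label{sec:pre}

\subsection{Convex analysis}

Let $f\colon\R\to\R$ be $C^2$ with $0<\underline h\le\nabla^2f\le\overline h$. Then $\nabla f$ is a bijection of $\R$, and its inverse is $C^1$ with derivative in $[1/\overline h,\,1/\underline h]$.

\subsection{Graph theory}

A switching digraph on $\{1,\dots,N\}$ is given by measurable weights $0\le a_{ij}(t)\le\overline a$ with $a_{ii}=0$. Node $i$ hears node $j$ when $a_{ij}(t)>0$. The digraph is \emph{uniformly jointly strongly connected} if there are $T_c,\underline a>0$ such that, for every $t$, the edges with $\int_t^{t+T_c}a_{ij}\ge\underline a$ form a strongly connected graph. We include a proof of the following standard fact.

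\begin{lem}\label{lem:graph}
For such a digraph and measurable $\theta_i(t)\in[\underline\theta,1]$ with $\underline\theta>0$, define $Q(t)$ by
\[
(Qm)_i=\sum\nolimits_j(a_{ij}\theta_jm_j-a_{ji}\theta_im_i).
\]
Solutions of $\dot m=Qm$ with positive initial entries have entries bounded above and away from zero. Moreover, there are $C,\mu>0$ such that the transition matrix satisfies $\|\Phi(t,s)m\|\le Ce^{-\mu(t-s)}\|m\|$ whenever $t\ge s$ and $\sum_im_i=0$.
\end{lem}
\pb The columns of $Q$ sum to zero, and $Q+N\overline aI$ is entrywise nonnegative. Hence $\Phi$ is column stochastic, and the Peano--Baker series gives, entrywise,
\[
\Phi(t,s)\ge e^{-N\overline a(t-s)}\Big(I+\int_s^t(Q+N\overline aI)\Big).
\]
So $\Phi(t+T_c,t)$ is uniformly positive on its diagonal and on the edges of a strongly connected graph. Consequently all entries of $\Phi(t+NT_c,t)$ are at least some $\omega>0$ independent of $t$. With the displayed bound, this proves the first claim. Such a matrix contracts the $\ell^1$ norm of zero-sum vectors by the factor $1-N\omega$, which proves the second. \pe

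\subsection{System passivity}

Consider a smooth system $\dot x=g(x,u)$, $y=h(x)$ with scalar input and output, and an equilibrium $(x^*,u^*)$ with output $y^*$. The system is \emph{passive at this equilibrium} if there is a $C^1$ storage function $V(x)$, positive definite about $x^*$ and radially unbounded, with
\[
\dot V\le(y-y^*)(u-u^*).
\]
This is the notion used in \cite{TY}; see also \cite{JOGC,HAP}. If $x$ and $u$ are bounded, then so is $\dot y$. In that case $y-y^*\in L^2$ implies $y\to y^*$, by Barbalat's lemma (\cite{K}).

The next lemma will be used to build passive agents that follow a prescribed trajectory. It is a variant of the energy tank idea (\cite{DS}), arranged to give a unique rest point and a radially unbounded storage function. For $q=(q_1,\dots,q_n)$ with $q_k\in\R^2$, let $\Omega=\{q: q_k\ne0\text{ for all }k\}$, and put $\zeta_k=\ln\|q_k\|$ on $\Omega$.

\begin{lem}\label{lem:tank}
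Let $\Gamma\colon[1,\infty)\to\R^n$ be continuous with $\Gamma_1(t)=t$. There is a smooth $\chi\colon\R^{2n}\to[0,1]$, supported in $\Omega$ and equal to $1$ whenever $\zeta$ lies on the curve $\Gamma$, such that the system
\begin{equation}\label{eq:tank}
\dot q_k=Jq_k+\chi(q)\nu_kq_k,\qquad k=1,\dots,n,
\end{equation}
with input $\nu\in\R^n$ has the following properties.
\begin{itemize}
\item[i)] For every $\nu$, its only rest point is $q=0$. The set $\Omega$ is invariant, and $\dot\zeta=\chi\nu$ on it.
\item[ii)] For every linear form $\ell$ with $\ell(\Gamma(t))\to+\infty$, there is a smooth, positive definite, radially unbounded $W(q)$ with $\dot W=\chi\,\ell(\nu)$.
\end{itemize}
\end{lem}
\pb For $j=1,2$, let $Z_j$ be the set of $q\in\Omega$ for which $\zeta$ is at distance at most $j$ from the curve. Since $\Gamma_1(t)=t$, each set $Z_j\cap\{\zeta_1\le c\}$ is compact. Therefore $Z_j$ is closed in $\R^{2n}$, and $\zeta_1\to\infty$ as $\|q\|\to\infty$ in $Z_2$.

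Choose smooth functions $\chi,\hat\chi$ of $\zeta$ with values in $[0,1]$ as follows: $\chi=1$ on the curve and $\chi=0$ off $Z_1$, while $\hat\chi=1$ near $Z_1$ and $\hat\chi=0$ off $Z_2$. Extended by zero, both are smooth on $\R^{2n}$. Item i) holds because $Jq_k\perp q_k$.

For ii), note that $\ell(\zeta)\to+\infty$ as $\|q\|\to\infty$ in $Z_2$. Choose $C$ with $\ell(\zeta)+C\ge1$ on $Z_2$, and put
\[
W=\hat\chi\,(\ell(\zeta)+C)+(1-\hat\chi)\|q\|^2 .
\]
This function is positive definite and radially unbounded, and it depends only on the norms $\|q_k\|$. These norms move only where $\chi>0$, and near such points $W=\ell(\zeta)+C$. \pe

\section{Problem Formulation}\label{sec:form}

We consider $N$ smooth agents
\begin{equation}\label{eq:agent}
\dot x_i=g_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad x_i\in\R^{n_i},\quad u_i,y_i\in\R,
\end{equation}
whose outputs should approach the solution $y^*$ of
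\begin{equation}\label{eq:opt}
\text{minimize }\sum\nolimits_if_i(y_i)\quad\text{subject to }\sum\nolimits_iy_i=\sum\nolimits_id_i^0 .
\end{equation}
Agent $i$ measures $y_i$ and $d_i(t)=d_i^0+d_i^\e(t)$.

An \emph{envelope} is a continuous nonincreasing function $\rho\colon[1,\infty)\to(0,\infty)$. The class $\D(\rho)$ consists of the bounded signals of the form
\begin{equation}\label{eq:class}
d^\e=p_0+\dot p_1+\ddot p_2,\qquad |p_k(t)|\le Ct^k\rho(t),\quad k=0,1,2,
\end{equation}
where $p_0$ is measurable and $p_1,p_2,\dot p_2$ are locally Lipschitz. Neither the decomposition nor the constant $C$ is known to the agents.

\begin{rem}\label{rem:class}
A bounded signal belongs to $\D(\rho)$ if it is $O(\rho)$, or if its running mean $t^{-1}\int_1^td^\e$ is $O(\rho)$. A bounded zero-mean periodic signal has a bounded second primitive. Hence finite sums of such signals, including all disturbances in \cite{TY}, belong to $\D(t^{-2})$.
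\end{rem}

We make the following assumptions.

\begin{ass}\label{ass:f}
Each $f_i$ is $C^2$ with $0<\underline h_i\le\nabla^2f_i\le\overline h_i$. Agent $i$ knows $f_i$ and $\overline h_i$.
\end{ass}
\begin{ass}\label{ass:g}
The digraph is uniformly jointly strongly connected. Agent $i$ knows its current out-degree $\sum_ja_{ji}(t)$.
\end{ass}
\begin{ass}\label{ass:reg}
For every $r\in\R$, agent $i$ has a unique equilibrium $({\bf x}_i(r),{\bf u}_i(r))$ with output $r$, and it depends smoothly on $r$.
\end{ass}
\begin{ass}\label{ass:pass}
Agent $i$ is passive at $(x_i^*,u_i^*)=({\bf x}_i(y_i^*),{\bf u}_i(y_i^*))$, with storage function $V_i$.
\end{ass}

These are the hypotheses of \cite{TY}, with a weaker graph condition and no Lipschitz constant for ${\bf u}_i$. Write $R_i=(\nabla f_i)^{-1}$. The solution of \eqref{eq:opt} is $y_i^*=R_i(\lm^*)$, where $\lm^*$ is the unique number with $\sum_iR_i(\lm^*)=\sum_id_i^0$.

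By a \emph{controller} we mean a system
\begin{equation}\label{eq:ctrl}
\dot\xi=F(t,\xi,y,d),\qquad u=H(t,\xi,y,d),\qquad \xi(1)=\xi_0,
\end{equation}
whose state lies in an open subset of a Euclidean space of any dimension. The maps $F,H$ are measurable in $t$ and locally bounded. They are locally Lipschitz in $(\xi,y,d)$, uniformly on bounded time intervals. The controller is \emph{distributed} if each agent runs its part from its own data and the messages it hears.

\emph{A controller solves the coordination problem for a class of agents and an envelope $\rho$ if the following holds for all agents in the class, all $x_i(1)$, all $d_i^0$ and all $d_i^\e\in\D(\rho)$: the closed-loop solution exists on $[1,\infty)$, the signals $x,u,\xi$ are bounded, and $y(t)\to y^*$.} We say that it \emph{fails} in a given instance if the solution is not global or $y(t)\not\to y^*$.

\section{Main Results}\label{sec:main}

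As in the embedded design of \cite{T19}, we first generate references $r_i$ and then regulate the agents to them. Agent $i$ averages its observation by
\begin{equation}\label{eq:est}
t\dot\eta_{ik}=2(\eta_{i,k-1}-\eta_{ik}),\quad k=1,2,3,\qquad\eta_{i0}=d_i,
\end{equation}
from arbitrary initial values. With $b_i=1/\overline h_i$, it also runs
\begin{equation}\label{eq:gen}
\begin{aligned}
&\dot v_i=\sum\nolimits_j(a_{ij}v_j-a_{ji}v_i),&&v_i(1)=b_i,\\
&\dot z_i=\sum\nolimits_j(a_{ij}v_j\lm_j-a_{ji}v_i\lm_i),&&z_i(1)=0,\\
&R_i(\lm_i)+(v_i-b_i)\lm_i=\eta_{i3}+z_i,\qquad&&r_i=R_i(\lm_i).
\end{aligned}
\end{equation}
The left side of the scalar equation for $\lm_i$ has slope at least $v_i$, so it determines $\lm_i$ uniquely when $v_i>0$. System \eqref{eq:gen} is a push-sum protocol (\cite{KDG}). The idea of circulating a quadratic part of the objective as the push-sum weight appears, in discrete time, in \cite{P}. What we need from \eqref{eq:est}--\eqref{eq:gen} is that they preserve the integrability of $\rho$.

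\begin{lem}\label{lem:ref}
Under Assumptions \ref{ass:f}--\ref{ass:g}, let $d_i^\e\in\D(\rho)$ and $\delta_i=r_i-y_i^*$. All variables in \eqref{eq:est}--\eqref{eq:gen} are bounded, and $\delta_i=O(t^{-1/2}+\rho(t^{1/3}))$. If $l\in\{0,1\}$ and $\int t^l\rho^2<\infty$, then
\[
\int t^l\delta_i^2<\infty,\qquad t^{(l+1)/2}\delta_i(t)\to0 .
\]
\end{lem}
\pb The $\eta_{ik}$ are bounded because $d_i$ is. Put $\epsilon_i=\eta_{i3}-d_i^0$, $\tau=\ln t$ and $D=d/d\tau$. With $\hat p_k=t^{-k}p_k=O(\rho)$ from \eqref{eq:class},
\[
(D+2)^3\epsilon_i=8\big[\hat p_0+(D+1)\hat p_1+(D+1)(D+2)\hat p_2\big].
\]
The three transfer functions are strictly proper, and their only pole is $-2$. Thus
\begin{equation}\label{eq:e}
\|\epsilon(e^\tau)\|\le Ce^{-3\tau/2}+C\int_0^\tau e^{-3(\tau-s)/2}\rho(e^s)\,ds .
\end{equation}
Splitting the integral at $\tau/2$ gives $\epsilon=O(t^{-3/4}+\rho(\sqrt t))$.

The condition $\int t^l\rho^2<\infty$ says that $e^{(l+1)s/2}\rho(e^s)$ is square integrable. Multiply \eqref{eq:e} by $e^{(l+1)\tau/2}$. The integral becomes a convolution of that function with a decaying exponential, so it is square integrable and tends to zero. Hence $\int t^l\|\epsilon\|^2<\infty$ and $t^{(l+1)/2}\epsilon\to0$.

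We turn to \eqref{eq:gen}. By Lemma \ref{lem:graph} with $\theta_i=1$, the $v_i$ are bounded above and away from zero. So $\lm_i$ is globally Lipschitz in $z_i$, and the solution is global. Let
\[
m_i=z_i+d_i^0-y_i^*-(v_i-b_i)\lm^* .
\]
Since $\sum_iz_i$ and $\sum_iv_i$ are conserved, $\sum_im_i=0$. The equation for $\lm_i$ becomes $c_i(\lm_i-\lm^*)=m_i+\epsilon_i$, where
\[
c_i=v_i-b_i+\int_0^1R_i'\big(\lm^*+s(\lm_i-\lm^*)\big)\,ds\in[v_i,\,v_i+1/\underline h_i].
\]
It follows that $\dot m=Q(t)(m+\epsilon)$, with $Q$ as in Lemma \ref{lem:graph} for $\theta_i=v_i/c_i$. The entries of $Q\epsilon$ sum to zero, so that lemma gives
\[
\|m(t)\|+\|\delta(t)\|\le C\Big(e^{-\mu t}+\|\epsilon(t)\|+\int_1^te^{-\mu(t-s)}\|\epsilon(s)\|\,ds\Big).
\]
This proves boundedness, and splitting the integral at $t/2$ gives the pointwise estimate. Finally, $t/s\le1+t-s$ for $1\le s\le t$. So powers of $t$ pass through the exponential kernel, and $\delta$ inherits both weighted properties of $\epsilon$. \pe

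The necessity proofs use the following test network. Agents $j\ge2$ are the lags $\dot y_j=u_j-y_j$, with $y_j(1)=0$ and $d_j\equiv d_j^0=0$. Agent 1 observes
\begin{equation}\label{eq:test}
d_1(t)=\Pi(w(t)),\qquad \Pi(\alpha)=\sum\nolimits_jR_j(\nabla f_1(\alpha)),
\end{equation}
for a signal $w$ that we shall choose. The map $\Pi$ is Lipschitz. Hence, if $w-\alpha=O(\rho)$, then $d_1$ is an observation of the demand $d_1^0=\Pi(\alpha)$ with disturbance $O(\rho)$, and $y_1^*=\alpha$. We then call $w$ \emph{admissible}. Every bounded and eventually constant $w$ is admissible. In these proofs $y,u,y^*,u^*$ refer to agent 1.

Regard the controller together with agents $2,\dots,N$ as a system driven by $(y,w)$. Local boundedness of $F$ and $H$ gives the following property.
\begin{itemize}
\item[(B)] Given the state at a time $T$ and a bound on $|y|$ and $|w|$, there are $h_0,K>0$ such that the response exists and satisfies $|u|\le K$ on $[T,T+h_0]$, however fast $y$ and $w$ vary.
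\end{itemize}

We begin with the case in which agent $i$ knows ${\bf u}_i(\cdot)$.

\begin{thm}\label{thm:known}
Let Assumptions \ref{ass:f}--\ref{ass:g} hold, and let $\rho$ be an envelope.
\begin{itemize}
\item[a)] If $\int\rho^2<\infty$, the distributed controller formed by \eqref{eq:est}, \eqref{eq:gen} and
\begin{equation}\label{eq:law1}
u_i={\bf u}_i(r_i)-(y_i-r_i)
\end{equation}
solves the coordination problem for the agents satisfying Assumptions \ref{ass:reg}--\ref{ass:pass} with these maps ${\bf u}_i$.
\item[b)] If $\int\rho^2=\infty$, every controller \eqref{eq:ctrl} fails in some instance in which $d_i^\e=O(\rho)$ and all agents satisfy Assumption \ref{ass:reg} with ${\bf u}_i(r)=r$ and are passive at every equilibrium.
\end{itemize}
\end{thm}
\pb a) Put $\tilde y_i=y_i-y_i^*$. Since $r_i$ is bounded, $|{\bf u}_i(r_i)-u_i^*|\le C|\delta_i|$. Therefore
\[
\dot V_i\le\tilde y_i\big({\bf u}_i(r_i)-u_i^*-\tilde y_i+\delta_i\big)\le-\tfrac12\tilde y_i^2+C\delta_i^2 .
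\]
By Lemma \ref{lem:ref}, $\delta_i\in L^2$. Hence $x_i$ and $u_i$ are bounded and $\tilde y_i\in L^2$, so $\tilde y_i\to0$.

b) Suppose that some controller fails in no such instance. Replace $\rho$ by $\frac12\min\{\rho,t^{-1/2}\}$. The integral still diverges, by Cauchy condensation. The sets $I_k=\{t:4^{-k}\le\rho(t)<4^{1-k}\}$, $k\ge1$, are consecutive bounded intervals, possibly empty, that cover $[1,\infty)$.

\emph{Step 1: the observation.} Let $s(t)$ be smooth and zero for $t\le1$. Consider the auxiliary agent
\begin{equation}\label{eq:aux}
\dot y=u-y+\dot s(t),\qquad y(1)=0 .
\end{equation}
Generate $w$ causally by $w=w_k$ on $I_k$, with $w_1=0$ and $w_{k+1}=w_k\pm4^{-k}$. The plus sign is taken if $I_k$ has length zero or if the mean $\bar y_k$ of $y$ over $I_k$ is at most $w_k$.

Suppose the solution is global, and let $y^*=\lim w_k$. Then $|y^*-w_k|\le\frac43\,4^{-k}$, so $w$ is admissible and $|y^*|\le\frac13$. Also $|\bar y_k-y^*|\ge\frac23\,4^{-k}$ whenever $|I_k|>0$. By Jensen's inequality,
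\begin{equation}\label{eq:div}
\int(y-y^*)^2\ge\tfrac49\sum\nolimits_k|I_k|\,16^{-k}\ge\tfrac1{36}\int\rho^2=\infty .
\end{equation}

\emph{Step 2: a passive realization.} Let $\ell_r(\zeta)=r^2\zeta_1-r\zeta_2+\zeta_3$. Suppose $\Gamma$ is a curve in $\R^3$, as in Lemma \ref{lem:tank}, with $\ell_r(\Gamma(t))\to+\infty$ for every $r$. Define an agent with state $(y,q)$ by \eqref{eq:tank} and
\begin{equation}\label{eq:real1}
\dot y=u-y+\chi\,\dot s(\zeta_1),\qquad \nu=\big(1,\;2y-\dot s(\zeta_1),\;y^2-y\,\dot s(\zeta_1)\big).
\end{equation}
Products with $\chi$ are taken to be zero outside $\Omega$, so this agent is smooth and time invariant. It satisfies Assumption \ref{ass:reg} with ${\bf x}(r)=(r,0)$ and ${\bf u}(r)=r$.

Let $W_r$ be the function that Lemma \ref{lem:tank} gives for $\ell_r$. Since $\ell_r(\nu)=(y-r)^2-(y-r)\dot s(\zeta_1)$,
\[
\frac{d}{dt}\Big[\tfrac12(y-r)^2+W_r\Big]=(y-r)(u-r)-(1-\chi)(y-r)^2 .
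\]
So the agent is passive at every equilibrium. Started from $y=0$ and $\zeta=\Gamma(1)$, it reproduces a solution of \eqref{eq:aux}, with $\zeta=\Gamma(t)$, for as long as
\begin{equation}\label{eq:curve}
\Gamma(t)=(1,0,0)+\int_1^t\big(1,\;2y-\dot s,\;y^2-y\dot s\big).
\end{equation}

\emph{Step 3: finitely many spikes.} Suppose that $s=0$ after a time $T$ and that the solution in Step 1 exists on $[1,T]$. Define $\Gamma$ by \eqref{eq:curve} up to $T$ and by $\dot\Gamma=(1,0,1)$ afterwards. Step 2 applies to this curve. After time $T$ we have $\zeta_1\ge T$, so the output of \eqref{eq:real1} obeys \eqref{eq:aux} for every input.

Eventually constant signals $w$ are admissible, so by hypothesis the solution extends across each $I_k$. It is therefore global. By Step 1 the resulting $w$ is admissible, so $y\to y^*$. Together with \eqref{eq:div}, this gives $\int(y-r)^2=\infty$ for every $r$.

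\emph{Step 4: infinitely many spikes.} Start with $s=0$, and suppose that $n-1$ spikes have been inserted. By Step 3 and compactness, there is $T_n\ge n$ beyond these spikes with
\[
|y(T_n)|\le1,\qquad\int_1^{T_n}(y-r)^2\ge n\quad\text{for all }|r|\le n .
\]
Add to $s$ a smooth nonnegative spike of height $4$, supported in $[T_n,T_n+h]$. The variable $\hat y=y-s$ obeys $\dot{\hat y}=u-y$. By (B) with the bound $6$, we can choose $h$ so small that, during the spike, the solution exists, $|\hat y|\le2$ and $\int|\dot{\hat y}s|\le2^{-n}$.

This induction produces a global solution with admissible $w$. For every $r$ we have $\int(y-r)^2=\infty$, while
\[
\int_1^t(y-r)\dot s=(\hat y(t)-r)s(t)+\tfrac12s(t)^2-\int_1^t\dot{\hat y}s
\]
stays bounded. So the curve \eqref{eq:curve} satisfies $\ell_r(\Gamma(t))\to+\infty$ for every $r$, and Step 2 realizes the whole solution. But $y\ge2$ at the top of each spike, whereas $|y^*|\le\frac13$. The controller fails, a contradiction. \pe

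When ${\bf u}_i(\cdot)$ is unknown, integral action is needed. An ordinary integrator of $y_i-r_i$ accumulates all past errors of the reference. We instead compare the running mean of the output with the \emph{current} reference, and add a bounded damping term:
\begin{equation}\label{eq:law2}
\begin{aligned}
u_i&=-(y_i-r_i)-\tanh\big(t(y_i-r_i)\big)-t(\bar y_i-r_i),\\
t\dot{\bar y}_i&=y_i-\bar y_i .
\end{aligned}
\end{equation}

\begin{thm}\label{thm:free}
Let Assumptions \ref{ass:f}--\ref{ass:g} hold, and let $\rho$ be an envelope.
\begin{itemize}
\item[a)] If $\int t\rho^2<\infty$, the distributed controller formed by \eqref{eq:est}, \eqref{eq:gen} and \eqref{eq:law2} solves the coordination problem for all agents satisfying Assumptions \ref{ass:reg}--\ref{ass:pass}. It depends neither on the agents' dynamics nor on $\rho$.
\item[b)] If $\int t\rho^2=\infty$, every controller \eqref{eq:ctrl} fails in some instance in which $d_i^\e=O(\rho)$ and all agents satisfy Assumptions \ref{ass:reg}--\ref{ass:pass} with ${\bf u}_i(r)-r$ constant.
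\end{itemize}
\end{thm}
\pb a) Drop the index $i$. Put $\tilde y=y-y^*$, $\phi=t\delta$ and $S=t(\bar y-y^*)$. Then $\dot S=\tilde y$ and
\[
u=-\tilde y+\delta-\tanh(t\tilde y-\phi)-S+\phi .
\]
The function $\overline V=V+\frac12(S+u^*)^2$ therefore satisfies
\begin{equation}\label{eq:V2}
\dot{\overline V}\le-\tilde y^2+\tilde y\delta+\tilde y\big(\phi-\tanh(t\tilde y-\phi)\big).
\end{equation}
The right side is at most $(|\delta|+|\phi|+1)^2$, so the solution is global. By Lemma \ref{lem:ref}, $|\phi|\le\frac12$ for large $t$. For such $t$ we estimate the last term of \eqref{eq:V2} in two cases.

If $t|\tilde y|\ge3|\phi|$, then $\tanh(t\tilde y-\phi)$ has the sign of $\tilde y$ and modulus at least $\tanh(2|\phi|)\ge|\phi|$. The term is then nonpositive. If $t|\tilde y|<3|\phi|$, the term is at most $(3|\phi|/t)\cdot5|\phi|=15t\delta^2$. Thus, for large $t$,
\[
\dot{\overline V}\le-\tfrac12\tilde y^2+16\,t\delta^2 .
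\]
Since $\int t\delta^2<\infty$, the signals $x,S,\bar y,u$ are bounded and $\tilde y\in L^2$. Hence $\tilde y\to0$.

b) Suppose that some controller fails in no such instance. Put $t_j=2^j$. Divergence of $\int t\rho^2$ is equivalent to that of $\sum_j(t_j\rho(t_j))^2$, so we may replace $\rho$ by $\min\{\rho,1/t\}$. Let $\Delta_j=\rho(t_{j+1})-\rho(t_{j+2})$. Then $t_j\rho(t_{j+1})=\sum_{k\ge j}2^{j-k}t_k\Delta_k$, and Young's convolution inequality shows that
\begin{equation}\label{eq:steps}
\sum\nolimits_j(t_j\Delta_j)^2=\infty .
\end{equation}
We shall prescribe both $y$ and $w$ in the test network so that the controller supplies infinite energy to agent 1.

\emph{Step 1: a passive realization.} Let $Y$ be smooth and bounded on $\R$, let $y^*,u^*\in\R$, and let $E$ be continuous with $E(t)\to+\infty$. Apply Lemma \ref{lem:tank} with
\[
\Gamma(t)=\big(t,\;E(t)-\tfrac12(Y(t)-y^*)^2\big),\qquad\ell(\zeta)=\zeta_2 .
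\]
Write $\tilde y=y-y^*$ and $\tilde u=u-u^*$, and define an agent by \eqref{eq:tank} and
\[
\dot y=\chi\dot Y(\zeta_1)+(1-\chi)(\tilde u-\tilde y),\qquad\nu=\big(1,\;\tilde y\,(\tilde u-\dot Y(\zeta_1))\big).
\]
It satisfies Assumption \ref{ass:reg} with ${\bf u}(r)=r-y^*+u^*$. It is passive at the equilibrium with output $y^*$, because
\[
\frac d{dt}\big(\tfrac12\tilde y^2+W\big)=\tilde y\tilde u-(1-\chi)\tilde y^2 .
\]
Started from $y=Y(1)$ and $\zeta=\Gamma(1)$, it has $y=Y(t)$ and $\zeta=\Gamma(t)$ for as long as its input satisfies
\begin{equation}\label{eq:E}
E(t)=\int_1^t(Y-y^*)(u-u^*).
\end{equation}

A \emph{history} on $[1,T]$ is a pair of smooth signals $(y,w)$ for which the response exists on $[1,T]$, with $y(T)=w(T)$ and with all derivatives zero at both ends. We claim that the response is global if both signals are held constant after $T$. Otherwise it has a finite maximal time $T_e$. Take $Y=y$, $y^*=w(T)$, $u^*=0$ and
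\[
E(t)=\int_1^{\min\{t,T\}}(y-y^*)u+\max\{t-T_e,0\}.
\]
Then \eqref{eq:E} holds on $[1,T_e)$ and $w$ is admissible. So the controller fails on the agent just constructed, which proves the claim.

\emph{Step 2: gaining energy.} Take a history on $[1,T]$, a number $\beta$ and a tolerance $\kappa\in(0,1]$. We claim that there are an extension to a history on $[1,T']$, with $T'\ge2T$, and a number $\beta'$ with $|\beta'-\beta|\le\kappa$, having the following properties. With $\alpha'=w(T')$, the output takes the value $\alpha'+1$ somewhere in $[T,T']$, and for all $t\in[T,T']$,
\begin{equation}\label{eq:stage}
\begin{gathered}
|w(t)-\alpha'|\le2\min\{\kappa,\rho(t)\},\\
\int_T^t(y-\alpha')(u-\beta')\ge-28,\qquad\int_T^{T'}(y-\alpha')(u-\beta')\ge2 .
\end{gathered}
\end{equation}

We keep $y=w$ until the last part of this step. Define
\[
U(t)=\int_T^t(u-\beta),\quad P(t)=-\int_T^tU\dot w,\quad G(t)=-\int_T^t(\tau-T)\dot w(\tau)\,d\tau .
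\]
For any $\alpha',\beta'$, integration by parts gives
\begin{equation}\label{eq:parts}
\int_T^t(w-\alpha')(u-\beta')=(w-\alpha')\big[U-(\beta'-\beta)(t-T)\big]+P-(\beta'-\beta)G .
\end{equation}
Decrease $\kappa$, if necessary, so that $\kappa|U|<6$ on $[T,2T]$ when $w$ is held constant. Set
\[
\varrho=\min\{\kappa,\rho\},\qquad\Lambda=1+6/\kappa,\qquad\Psi=P+G^2/\Lambda^2 .
\]

Choose $j_0$ with $t_{j_0}\ge2T$ and $\rho(t_{j_0})\le\kappa$. Hold $w$ constant, except that at each $t_j$ with $j\ge j_0$ it makes a smooth monotone move of size $\Delta_j$ and duration at most $1$. The direction of the move is opposite to the sign of $U+2(t_j-T)G/\Lambda^2$ at $t_j$, and arbitrary if this number is zero. The response exists during the holds by Step 1, and during short moves by (B).

Write $\Delta=w(t)-w(t_j)$ during a move. By (B), as the duration tends to zero, the increments of $P$ and $G$ are $-\Delta\,U(t_j)+o(1)$ and $-\Delta\,(t_j-T)+o(1)$, uniformly over the move. We can therefore make the move so fast that $U$ changes by at most $1$ and, throughout it,
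\begin{equation}\label{eq:psi}
\Psi(t)-\Psi(t_j)\ge\Delta^2(t_j-T)^2/\Lambda^2-2^{-j}.
\end{equation}

Stop at the first time $\bar t$, not interior to a move, at which
\[
P\ge3,\qquad\text{or}\qquad|G|\ge6/\kappa,\qquad\text{or}\qquad\varrho|U|\ge6 .
\]
None of these occurs on $[T,2T]$. One move changes $G$ by at most $t_{j+1}\Delta_j\le1$. So up to the stopping time we have $|G|\le\Lambda$ and $\varrho|U|\le7$. By \eqref{eq:psi},
\[
P\ge\Psi-1\ge-2+\frac1{4\Lambda^2}\sum_{\text{completed moves}}(t_j\Delta_j)^2 .
\]
By \eqref{eq:steps}, $\bar t$ is finite. There are three cases.
\begin{itemize}
\item If $P\ge3$, take $\beta'=\beta$.
\item Otherwise, if $|G|\ge6/\kappa$, take $\beta'=\beta-\kappa\,\mathrm{sign}\,G$.
\item Otherwise $\varrho|U|\ge6$. Take $\beta'=\beta$ and make one more monotone move, of size $\varrho(\bar t)$, against the sign of $U$. Make it so fast that $U$ changes by at most $1$ and $\varrho$ by at most a factor $2$. Then $U$ keeps its sign, and $P$ increases monotonically by at least $5$.
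\end{itemize}
Let $\alpha'$ be the final value of $w$. In each case $P-(\beta'-\beta)G\ge3$ at the end, and this is the final value of \eqref{eq:parts}.

The regular moves remaining after a time $t$ have total size at most $\varrho(t)$. Including the extra move, $|w-\alpha'|\le2\varrho$ throughout. We also have
\[
\varrho|U|\le8,\qquad t\varrho\le1,\qquad P\ge-2,\qquad|(\beta'-\beta)G|\le7 .
\]
So \eqref{eq:parts} is never below $-16-2-2-7=-27$.

Finally, hold $w=\alpha'$ and let $y$ rise smoothly to $\alpha'+1$ and return. By (B), this spike can be made so short that $\int|y-\alpha'|\,|u-\beta'|\le1$ over it. Taking $T'$ to be its end proves \eqref{eq:stage}.

\emph{Step 3: iteration.} Start from $T_0=1$, $y=w=0$ and $\alpha_0=\beta_0=0$. Apply Step 2 repeatedly, obtaining $T_n,\alpha_n,\beta_n$ at stage $n$. After stage $n$, choose $\vartheta_n\in(0,\rho(T_n)]$ so that changing $\alpha_n$ and $\beta_n$ by at most $\vartheta_n$ changes each integral of that stage in \eqref{eq:stage} by at most $1$. At stage $n$ use the tolerance
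\[
\kappa_n=2^{-n-1}\min\{1,\vartheta_1,\dots,\vartheta_{n-1}\}.
\]
Then $T_n\to\infty$. The limits $y^*=\lim\alpha_n$ and $u^*=\lim\beta_n$ exist and lie within $\vartheta_n$ of $\alpha_n$ and $\beta_n$. Hence $|w-y^*|\le3\rho$, so $w$ is admissible. Moreover,
\[
\int_1^t(y-y^*)(u-u^*)\ge n-30\qquad\text{for }t\in[T_{n-1},T_n].
\]
Step 1, with $Y=y$ and with $E$ given by \eqref{eq:E}, realizes this trajectory by an agent satisfying Assumptions \ref{ass:reg}--\ref{ass:pass}. Because of the spikes, $y\not\to y^*$. This is a contradiction. \pe

\begin{rem}
The sign rule and the quadratic potential in Step 2 are in the spirit of regret lower bounds for online linear optimization (\cite{ABRT}). Here the running mean of the input plays the learner's move, and the unknown $u^*$ plays the comparator.
\end{rem}

The agents constructed above have no uniform link between their storage functions at different equilibria. Such a link removes both thresholds.

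\begin{ass}\label{ass:regular}
There is a $C^1$ function $V_i(x_i,r)$ that is, for every $r$, a storage function of agent $i$ at $({\bf x}_i(r),{\bf u}_i(r))$. For every compact interval $K$ there is $c_K$ with $|\partial V_i/\partial r|\le c_K(1+V_i)$ on $\R^{n_i}\times K$.
\end{ass}

We combine the passivity-based PI control of \cite{JOGC} with a dead zone, a classical device in adaptive control (\cite{PN}). With $\sigma(t)=(t^{-1/2}+\rho(t^{1/3}))^{1/2}$, let
\begin{equation}\label{eq:law3}
\begin{aligned}
u_i&=\hat u_i-(y_i-\hat r_i),\qquad\dot{\hat u}_i=-(y_i-\hat r_i),\\
\dot{\hat r}_i&=\mathrm{sign}(r_i-\hat r_i)\max\{|r_i-\hat r_i|-\sigma(t),\,0\}.
\end{aligned}
\end{equation}

\begin{thm}\label{thm:regular}
Let Assumptions \ref{ass:f}--\ref{ass:g} hold. If the envelope $\rho$ tends to zero, the distributed controller formed by \eqref{eq:est}, \eqref{eq:gen} and \eqref{eq:law3} solves the coordination problem for all agents satisfying Assumptions \ref{ass:reg} and \ref{ass:regular}. Otherwise no controller does.
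\end{thm}
\pb If $\rho\not\to0$, then $\D(\rho)$ contains the constants. Two demands with different optima then produce the same observations, so the problem is unsolvable.

Let $\rho\to0$, and drop the index $i$. By Lemma \ref{lem:ref}, $|r-y^*|\le\sigma$ for large $t$. From then on, $\hat r$ can only move towards $y^*$, and almost everywhere
\[
\frac d{dt}|\hat r-y^*|=-|\dot{\hat r}|\le-|\hat r-y^*|+2\sigma .
\]
So $\dot{\hat r}\in L^1$ and $\hat r\to y^*$. In particular, $\hat r$ stays in a compact interval $K$ containing $y^*$. For $\overline V=1+V(x,\hat r)+\frac12(\hat u-{\bf u}(\hat r))^2$, Assumption \ref{ass:regular} gives
\[
\dot{\overline V}\le-(y-\hat r)^2+C|\dot{\hat r}|\,\overline V .
\]
By Gronwall's inequality, $\overline V$ is bounded, and then $y-\hat r\in L^2$. Moreover,
\[
1+V(x,y^*)\le e^{c_K|\hat r-y^*|}\big(1+V(x,\hat r)\big),
\]
so $x$ is bounded. Hence $u$, $\dot y$ and $\dot{\hat r}$ are bounded, and Barbalat's lemma gives $y-\hat r\to0$. \pe

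\begin{rem}
For $\rho=t^{-a}$, the three theorems give the exact ranges $a>\frac12$, $a>1$ and $a>0$. Consider, for example, the bounded disturbances in $\D(1/t)$, which include those with a bounded primitive. For the passive class of \cite{TY}, they can all be rejected when ${\bf u}_i(\cdot)$ is known. This becomes impossible when ${\bf u}_i(\cdot)$ is known only up to an additive constant.
\end{rem}

\begin{rem}
Our controllers are time varying, and the incremental gain of \eqref{eq:law2} grows with $t$, although its output stays bounded. The outputs $y_i$ are assumed to be measured exactly. We make no claim of Lyapunov stability or exponential convergence, which \cite{TY} addresses under additional hypotheses on the agents. The negative results concern controllers chosen before the agent; they do not cover designs based on the full model $g_i$ or on the state $x_i$.
\end{rem}

\section{Applications and Discussions}\label{sec:app}

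We revisit two examples of \cite{TY} and then return to the information pattern of that paper.

\subsection{Inventory Control with Unknown Rates}

Let $\dot I_i=-\theta_iI_i+P_i-D_i$, with input $P_i$, output $I_i$ and unknown constants $\theta_i\ge0$ and $D_i$. Assumptions \ref{ass:reg} and \ref{ass:regular} hold with ${\bf u}_i(r)=\theta_ir+D_i$ and $V_i=\frac12(I_i-r)^2$.

Suppose each $d_i^\e$ is constant on unit time intervals, with i.i.d., bounded, zero-mean values. By the law of the iterated logarithm, $d_i^\e\in\D(t^{-1/3})$ almost surely. Theorem \ref{thm:regular} gives the following.

\begin{cor}
Under Assumptions \ref{ass:f}--\ref{ass:g}, the controller \eqref{eq:est}, \eqref{eq:gen}, \eqref{eq:law3} with $\rho=t^{-1/3}$ drives these inventory levels to the optimal allocation almost surely.
\end{cor}

\subsection{Non-minimum Phase Agents}

Consider agents of the form
\[
\dot x_1=c_1x_2^3,\qquad\dot x_2=-c_2x_1+c_3y,\qquad\dot y=-c_4x_2^3-c_5y+u,
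\]
with unknown positive constants $c_1,\dots,c_5$. Their zero dynamics is a lossless oscillator. Assumption \ref{ass:reg} holds with ${\bf u}(r)=c_5r$. The function
\[
V=\frac{c_2c_4}{2c_1c_3}\Big(x_1-\frac{c_3}{c_2}r\Big)^2+\frac{c_4}{4c_3}x_2^4+\frac12(y-r)^2
\]
satisfies $\dot V=-c_5(y-r)^2+(y-r)(u-c_5r)$ and $|\partial V/\partial r|\le C\sqrt V$. So Assumption \ref{ass:regular} holds. The controller of the previous subsection therefore also coordinates any mixture of these agents and inventories, without retuning.

\subsection{Coordination with Real-time Gradients}

The generator \eqref{eq:gen} uses the function $f_i$ and prescribed local initial values. The control in \cite{TY} uses only the measured gradient $\nabla f_i(y_i)$ and needs no initialization. On a fixed undirected graph, the threshold of Theorem \ref{thm:known} is attained with these two features as well. It suffices to replace the observer of \cite{TY} by \eqref{eq:est}, rescale the multiplier and add one damping term.

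\begin{cor}
Let Assumptions \ref{ass:f}, \ref{ass:reg} and \ref{ass:pass} hold. Let the graph be fixed, undirected and connected, with Laplacian $L$. Suppose each ${\bf u}_i$ is $M_i$-Lipschitz, $\gamma_i>2M_i/\underline h_i$ and $\int\rho^2<\infty$. Then \eqref{eq:est} and
\begin{align*}
u_i&={\bf u}_i(y_i)-\gamma_i(\nabla f_i(y_i)-\lm_i),\qquad\dot z_i=(L\lm)_i,\\
\dot\lm_i&=-(L\lm)_i-(Lz)_i+\eta_{i3}-y_i+(\nabla f_i(y_i)-\lm_i)/\overline h_i
\end{align*}
solve the coordination problem from every initial state.
\end{cor}
\pb Choose $z^*$ with $Lz^*=d^0-y^*$. Put $\tilde y_i=y_i-y_i^*$, $\tilde\lm_i=\lm_i-\lm^*$ and $\psi_i=\nabla f_i(y_i)-\lm^*$. Then $\tilde y_i\psi_i\ge\underline h_i\tilde y_i^2$ and $\tilde y_i\psi_i\ge\psi_i^2/\overline h_i$. Let
\[
\overline V=\sum\nolimits_iV_i/\gamma_i+\tfrac12\|\tilde\lm\|^2+\tfrac12\|z-z^*\|^2 .
\]
With $\epsilon_i=\eta_{i3}-d_i^0$, Young's inequality gives
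\begin{align*}
\dot{\overline V}&\le\sum_i\Big[\frac{M_i}{\gamma_i}\tilde y_i^2-\tilde y_i\psi_i+\frac{\tilde\lm_i(\psi_i-\tilde\lm_i)}{\overline h_i}+\tilde\lm_i\epsilon_i\Big]\\
&\le\sum_i\Big[-\Big(\frac{\underline h_i}2-\frac{M_i}{\gamma_i}\Big)\tilde y_i^2+\frac{\overline h_i}2\epsilon_i^2\Big].
\end{align*}
The proof of Lemma \ref{lem:ref} shows that $\epsilon_i\in L^2$. So all signals are bounded and $\tilde y_i\in L^2$, whence $\tilde y_i\to0$. \pe

\section{Conclusions}\label{sec:con}

We have found the exact averaging rates at which observation disturbances can be rejected by output feedback in the optimal coordination of passive agents. The condition is $\int\rho^2<\infty$ when the steady-state input maps are known, $\int t\rho^2<\infty$ when they are not, and $\rho\to0$ for agents with a regular family of storage functions. For smooth strongly convex costs, each is attained by a distributed controller over uniformly jointly strongly connected digraphs. Two questions remain open. One is whether the second condition is still necessary when all agents are passive at every equilibrium. The other is whether it can be attained with real-time gradients only.

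\end{document}
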